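# Universal Bit-Wise Unequal Error Protection with Fixed-Length Feedback Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bit-wise unequal error protection over discrete memoryless channels with noiseless feedback and a fixed block length. For binary inputs, we construct one sequence of codes that does not depend on the channel. Special bits of any rate $r$ attain the uniform-input random-coding exponent at rate $r$, while ordinary bits raise the total rate to the uniform-input mutual information. On binary-input symmetric channels the total rate is capacity. Above the critical rate, the exponent is then optimal even among feedback codes that know the channel and carry no ordinary bits. For arbitrary finite alphabets and a fixed input composition, the random-coding exponent is attained universally on every positive channel when $r$ is close enough to the mutual information. For a known positive channel, we also determine the exact exponent of a single special bit at every rate up to capacity.

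## I. Introduction

Borade et al. [2] distinguished two forms of *unequal error protection* (UEP). The *message-wise* form protects a special message, and the *bit-wise* form protects a special group of bits, such as a header. We consider the second form when the channel is unknown and decoding has a hard deadline.

Let $W:\mathcal X\to\mathcal Y$ be a discrete memoryless channel (DMC) with finite alphabets and capacity $C$. We call $W$ *positive* if all its entries are positive. The sender holds a stream of independent fair bits, and $B[R]$ denotes the first $\lfloor nR/\log 2\rfloor$ of them. In a *fixed-length feedback code*, each input is a function of the stream and the past outputs, and the receiver estimates the stream at time $n$. Put
$$p_n(R)\triangleq\mathbb P\big[\hat B[R]\ne B[R]\big].$$
A sequence of codes has *total rate* $R$ if $p_n(R')\to0$ for every $R'<R$. Given $r>0$, the bits $B[r]$ are special and the others are ordinary. The exponent of the special bits is
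$$E_{\mathrm s}\triangleq\liminf_{n\to\infty}-\tfrac1n\log p_n(r).$$

Two cases are understood for known positive channels at total rate $C$. Without feedback, not even one bit has a positive exponent [2, Thm. 1]. With feedback and a random decoding time, the optimal exponent is $(1-r/C)\mathcal J^\star$ [2, Thm. 6]. Here
$$\mathcal J^\star\triangleq\max_x D\big(P_Y^\star\|W(\cdot|x)\big)$$
is the red-alert exponent, and $P_Y^\star$ is the capacity-achieving output distribution. Nakiboğlu et al. [3] extended the second result to all rates and several priority levels. These schemes use the channel law, and they retransmit after an erasure, so they meet no deadline. The work on fixed-length feedback exponents in [5]–[8] protects all bits equally.

A natural benchmark is to discard the ordinary bits and give all $n$ channel uses to the special ones. With composition $Q$, maximum mutual information (MMI) decoding then universally attains [4, Thm. 10.2]
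$$E_{\mathrm r}(r,Q)\triangleq\min_V\ D(V\|W|Q)+[I(Q,V)-r]^+ .\tag{1}$$

Moeini and Guillén i Fàbregas [1] recently removed channel knowledge from the message-wise problem. Their special codeword is constant on each of several subblocks, and their decoder detects it by comparing the output types of the subblocks. When the subblock lengths are proportional to $Q$, this test misses with exponent
$$\widehat{\mathcal J}_Q\triangleq\min_{P\in\mathcal P(\mathcal Y)}\sum_xQ(x)D\big(P\|W(\cdot|x)\big).\tag{2}$$

In this work, we use that test to check tentative decisions while data continue to flow. For binary inputs and uniform $Q$, the special bits retain the whole benchmark (1) on every channel, although the total rate is $I(Q,W)$. For other inputs, the same holds on positive channels when $r$ is near $I(Q,W)$. We also solve the single-bit problem for known positive channels. We know of no earlier determination of optimal bit-wise exponents for fixed-length feedback codes.

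Reporting a wrong tentative decision through a special codeword is due to Kudryashov [9], and it underlies [2], [3]. Resolving the leading bits first goes back to Horstein [10]. Training is common in universal feedback coding [11], [12]. What is needed here is a way to finish on time after an alarm, with a decoder that weighs the evidence gathered before the alarm without knowing $W$.

*Notation:* Logarithms are natural, except in Section IV. We write $QV$ for the output distribution of the channel $V$ under the input $Q$, and $\mathcal T^\ell(Q)$ for a type class. Distances between channels or distributions are in the supremum norm. As in [1], we ignore the rounding of lengths and types.

## II. Code Construction

Fix $r>0$ and $Q\in\mathcal P(\mathcal X)$, and delete the letters that $Q$ does not use. Divide time into $k$ blocks of length $\ell=n/k$. Divide each block into subblocks indexed by $x\in\mathcal X$, of lengths $\ell Q(x)$. The *alarm word* $\boldsymbol a$ repeats $x$ throughout subblock $x$. It is the special codeword of [1], and it has composition $Q$.

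Let $\omega$ be the modulus of continuity of $V\mapsto I(Q,V)$. The parameters $k\to\infty$ and $\delta\to0$ vary slowly with $n$.

*Training:* Block 1 carries $\boldsymbol a$. Both terminals compute its empirical channel $\hat V$ and set
$$\hat R=[I(Q,\hat V)-\delta-2\omega(\delta)]^+ .$$

*Sequential mode:* Each block $b=2,3,\dots$ is assigned the next chunk of the stream, of size $\ell\hat R$ nats. The chunk is divided among the subblocks. Each part is encoded with a universal code of rate $\hat R$ and composition $Q$ from [4, Thm. 10.2]. MMI decoding gives a tentative chunk, with codeword $\hat{\boldsymbol x}_b$.

The sender transmits the codeword of the chunk if all earlier tentative chunks are correct. Otherwise it transmits $\boldsymbol a$.

Block $b$ is *accepted* if, in every subblock, the empirical channel from $\hat{\boldsymbol x}_b$ to the output is within $\delta$ of $\hat V$. All subblock output types are then within $\delta$ of $Q\hat V$, so an accepted block passes a test of the kind used in [1]. If all blocks are accepted, the receiver outputs the tentative chunks.

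*Recovery mode:* Let $f$ be the first rejected block, and let $m$ be the value of the special bits. The sender abandons the ordinary bits and transmits a word $\boldsymbol u_b(m)$ in each block $b>f$. These words are drawn independently and uniformly from $\mathcal T^\ell(Q)$.

After a rejection, the receiver does not know whether a tentative chunk was wrong, or which one. A *candidate* is a pair $c=(j,m)$, where $2\le j\le f$ and $m$ is a value of the special bits that agrees with the tentative chunks of blocks $2,\dots,j-1$. Its input sequence $\boldsymbol x(c)$ is as follows.

| Blocks | $1$ | $2,\dots,j-1$ | $j,\dots,f$ | $f+1,\dots,k$ |
|---|---|---|---|---|
| $\boldsymbol x(c)$ | $\boldsymbol a$ | $\hat{\boldsymbol x}_b$ | $\boldsymbol a$ | $\boldsymbol u_b(m)$ |

The *true* candidate consists of the transmitted $m$ and the first block $j<f$ with a wrong tentative chunk, with $j=f$ if there is none. Its sequence equals the transmitted input outside block $j$.

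Let $nd_j$ be the number of nats in the chunks of blocks $2,\dots,j-1$. For a candidate $c=(j,m)$, define:

- $I(c)$, the empirical mutual information between $\boldsymbol x(c)$ and the whole output;
- $N(c)$, the average over the $k$ blocks of the empirical mutual information within each block;
- $e(c)\triangleq[d_j-r]^+$, the rate of the ordinary bits that $c$ takes to have been delivered.

The receiver outputs the special bits of a candidate with the largest score. We use one of two scores,
$$S_1(c)\triangleq2I(c)-e(c),\qquad S_2(c)\triangleq N(c).\tag{3}$$
No part of the construction depends on $W$.

## III. Main Results

The first result uses the score $S_1$.

**Theorem 1.** *Let $|\mathcal X|=2$, let $Q$ be uniform, and fix $\mathcal Y$ and $r>0$. There is a sequence of deterministic fixed-length feedback codes such that, for every DMC $W:\mathcal X\to\mathcal Y$, the total rate is $I(Q,W)$ and*
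$$E_{\mathrm s}\ge E_{\mathrm r}(r,Q).$$

A binary-input channel is *symmetric* if an involution of $\mathcal Y$ exchanges its two rows. Let $E_{\mathrm{sp}}(r)$ be the sphere-packing exponent. It equals the random-coding exponent above the critical rate $R_{\mathrm{cr}}$.

**Corollary 1.** *On every binary-input symmetric DMC with $R_{\mathrm{cr}}<r<C$, these codes have total rate $C$ and $E_{\mathrm s}=E_{\mathrm{sp}}(r)$. No fixed-length feedback code has a larger exponent, even if it knows $W$ and carries only the special bits.*

In this range, neither the ordinary bits nor the ignorance of the channel costs anything in exponent.

For general inputs we use the score $S_2$. Put
$$E_0(\rho)\triangleq\min_V\ D(V\|W|Q)+\rho I(Q,V),$$
so that $E_{\mathrm r}(r,Q)=\max_{0\le\rho\le1}\{E_0(\rho)-\rho r\}$.

**Theorem 2.** *Fix finite alphabets, $Q\in\mathcal P(\mathcal X)$ and $r>0$. There is a sequence of deterministic fixed-length feedback codes such that, for every DMC $W$, the total rate is $I(Q,W)$ and*
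$$E_{\mathrm s}\ge\max\Big\{E_0(\rho)-\rho r:\ 0\le\rho\le1,\ \ E_0(\rho)+\rho H(Q)\le\widehat{\mathcal J}_Q\Big\}.\tag{4}$$

**Corollary 2.** *The right side of (4) is positive for every $r<I(Q,W)$. If $W$ is positive and $I(Q,W)>0$, it equals $E_{\mathrm r}(r,Q)$ for all $r$ in some interval $(r_0,I(Q,W))$.*

We next take the first bit to be the only special one, over a known positive channel. Let $E_{\mathrm b}(R)$ be its largest exponent among fixed-length feedback codes of total rate $R$. For $0\le R\le C$, define
$$\mathcal J(R)\triangleq\max\sum_u\pi_u\,D\big(P_uW\|W(\cdot|x_u)\big),\tag{5}$$
where the maximum is over finite mixtures $(\pi_u,P_u,x_u)$ with $\sum_u\pi_uI(P_u,W)\ge R$. This is the optimal exponent of a special *message* [2], [3]. It is concave, nonincreasing and continuous, with $\mathcal J(C)=\mathcal J^\star$. Also define
$$\mu(s)\triangleq\max_{x,x'}\ -\log\sum_yW(y|x)^{1-s}W(y|x')^s,$$
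$$G(L,t)\triangleq\max_{0\le s\le1}\{sL+t\mu(s)\}.$$

**Theorem 3.** *For every positive DMC with $C>0$ and every $0\le R\le C$,*
$$E_{\mathrm b}(R)=\sup_{\varrho}\ \min_{0\le\tau\le1}\ G\Big(\int_0^\tau\mathcal J(\varrho(u))\,du,\ 1-\tau\Big),\tag{6}$$
*where the supremum is over measurable $\varrho:[0,1]\to[0,C]$ with $\int_0^1\varrho\ge R$.*

In (6), $\varrho$ is the instantaneous data rate and $\tau$ is the time of the first alarm. The integral is the evidence accumulated for the tentative bit by that time.

**Corollary 3.** *Under the assumptions of Theorem 3, let $\hat\mu$ be the concave envelope of $\mu$ on $[0,1]$. Then*
$$0<E_{\mathrm b}(C)=\max_{0\le s\le1}\min\{s\mathcal J^\star,\hat\mu(s)\}<\mathcal J^\star .\tag{7}$$
*If $s^\star$ maximizes $\mu$ and $\mathcal J(R)\ge\mu(s^\star)/s^\star$, then $E_{\mathrm b}(R)=\mu(s^\star)$. This condition holds for all sufficiently small $R>0$.*

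At capacity, the fixed-length exponent therefore lies strictly between the exponent without feedback and the variable-length exponent. The value $\mu(s^\star)$ is the optimal exponent of a feedback code with only two messages [6].

**Remark 1.** We do not claim that Theorem 1 is optimal below the critical rate or on asymmetric channels. We also do not know how far the interval in Corollary 2 can be extended. The ordinary bits are only required to have a vanishing error probability.

## IV. Numerical Examples

Rates and exponents in this section are in bits.

Consider the binary symmetric channel with crossover probability $0.11$. It has $C=0.500$ and $R_{\mathrm{cr}}=0.173$. The table compares the exponents of the special bits.

| Special rate $r$ | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|
| No feedback, known channel, total rate $C$ | 0 | 0 | 0 | 0 |
| Theorem 1, unknown channel, total rate $C$ | 0.199 | 0.101 | 0.039 | 0.009 |
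| Upper bound $E_{\mathrm{sp}}(r)$, no ordinary bits | 0.221 | 0.101 | 0.039 | 0.009 |

For a single special bit, $\mu(s^\star)=\mathcal J^\star=0.676$. Corollary 3 shows that this exponent is retained at every total rate up to $0.394$. At capacity, the maximum in (7) is attained at $s\approx0.741$, and $E_{\mathrm b}(C)=0.501$. Thus ordinary bits at capacity do reduce the optimal exponent of a single bit, in contrast with Corollary 1.

For the ternary channel of [1], with rows $(0.77,0.20,0.03)$, $(0.01,0.98,0.01)$ and $(0.14,0.17,0.69)$, the uniform input gives $I(Q,W)=0.781$ and $\widehat{\mathcal J}_Q=1.048$. Since $E_0(\rho)\le\rho I(Q,W)$, every $\rho\le0.44$ is admissible in (4). Theorem 2 therefore attains $E_{\mathrm r}(r,Q)$ wherever that curve has slope at least $-0.44$.

## V. Proofs

### A. Analysis of the construction

Terms written $o(1)$ are uniform over output sequences and candidates.

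*Total rate.* First fix $k$ and $\delta$. With probability tending to one uniformly in $W$, the estimate $\hat V$ is within $\delta/2$ of $W$. In that case either $\hat R=0$ or $\hat R\le I(Q,W)-\delta$. By Pinsker's inequality and the uniform continuity of $I(Q,\cdot)$, the random-coding exponent at such positive rates is bounded away from zero uniformly in $W$.

Hence, with probability tending to one, each chunk is decoded correctly and each of its subblocks has an empirical channel within $\delta/2$ of $W$. All blocks are then accepted, and $(1-1/k)n\hat R$ nats are delivered. The convergence is uniform in $W$, so we may let $k\to\infty$ and $\delta\to0$ slowly. The total rate is then $I(Q,W)$ for every $W$. This argument does not involve the recovery words.

*Derandomization.* For fixed recovery words, the error probability of the special bits has the form
$$p_n(r)=\sum_P\kappa(P)\prod_{x,y}W(y|x)^{nP(x,y)} .$$
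The sum is over joint types of the transmitted input and the output, and $\kappa(P)$ does not depend on $W$. There are polynomially many types. By Markov's inequality and the union bound, some choice of recovery words makes every $\kappa(P)$ at most a polynomial multiple of its mean. It therefore suffices to bound the ensemble average of $p_n(r)$ for each $W$.

*Block types.* In every block, the input has composition $Q$ and is determined before the block begins. Fix $j$ and channels $V_b$ for $b\ne j$. The probability that each block $b\neq j$ has empirical channel $V_b$ is at most $e^{-n\mathcal D}$, where
$$\mathcal D\triangleq\frac1k\sum_{b\ne j}D(V_b\|W|Q).\tag{8}$$
In an accepted block, the empirical mutual information of the output with $\hat{\boldsymbol x}_b$ is $I(Q,\hat V)+o(1)=\hat R+o(1)$. Its empirical mutual information with $\boldsymbol a$ is $o(1)$.

*Errors without a rejection.* Let $j$ be the first block with a wrong tentative chunk, with $j=k$ if there is none. An error in the special bits requires $d_j\le r$. The blocks after $j$ carry $\boldsymbol a$ and are accepted, so
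$$\frac1k\sum_{b\ne j}I(Q,V_b)\le r+o(1).$$
Hence $\mathcal D\ge E_0(\rho)-\rho r-o(1)$ for every $\rho\in[0,1]$. There are $e^{o(n)}$ choices of $j$ and of the types. These errors therefore have exponent at least $E_{\mathrm r}(r,Q)$, which is enough for both theorems.

*Errors after a rejection.* Let $c=(j,m)$ be the true candidate. An error requires a candidate $c'=(j',m')$ with $m'\ne m$ whose score is at least that of $c$. Abbreviate $I=I(c)$, $N=N(c)$, $e=e(c)$, and use primes for $c'$.

Fix $j,j',f$ and the joint types, in every block, of $\boldsymbol x(c)$ and of $\boldsymbol x(c')$ with the output. There are $e^{o(n)}$ such configurations, and we consider only those that can occur. Let $V_b$ be the empirical channel of $\boldsymbol x(c)$ in block $b$.

The blocks up to $f$ contribute $d_{j'}+o(1)$ to $N'$, so the recovery blocks contribute $N'-d_{j'}+o(1)$. For $m'\ne m$, the recovery words of $m'$ are independent of the stream and the output. They have the prescribed joint types with probability at most $e^{-n(N'-d_{j'})+o(n)}$. At most $e^{n[r-d_{j'}]^+}$ values $m'$ form a candidate with index $j'$.

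Since $d_{j'}+[r-d_{j'}]^+=r+e'$, the union bound and (8) show that the configuration has probability at most $e^{-n\mathcal E+o(n)}$, where
$$\mathcal E\triangleq\mathcal D+[N'-r-e']^+ .\tag{9}$$
It remains to bound $\mathcal E$ from below.

At most one of $e,e'$ is positive, because a candidate with a positive value takes all its special bits from the tentative chunks. Suppose that one is positive, and let $j^+$ be the index of that candidate. Define
$$\Sigma\triangleq\{b:\ 2\le b<j^+,\ d_b\ge r\},\qquad\sigma\triangleq|\Sigma|/k .$$
The blocks of $\Sigma$ are accepted. In them, that candidate uses $\hat{\boldsymbol x}_b$ and the other candidate uses $\boldsymbol a$. Moreover,
$$\max\{e,e'\}=\sigma I(Q,\hat V)+o(1).\tag{10}$$

### B. An information inequality

The score $S_1$ is chosen to fit the following inequality. Its proof passes to a dual form, as is customary for strong data-processing inequalities [13].

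**Lemma 1.** *Let $U\in\{0,1\}$, with $\mathbb P[U=1]=\sigma$ and $t=1-\sigma$. Let $X$ and $X'$ be uniform on $\{\pm1\}$, each independent of $U$. Suppose that $X'$ is independent of $Y$ given $U=1$. Then*
$$\min\big\{2I(X;Y)-\sigma I(X;Y|U{=}1),\ 2I(X';Y)\big\}\le I(U;Y)+tI(X;Y|U{=}0)+tI(X';Y|U{=}0).$$

*Proof.* Let $\psi(v)$ be the divergence from uniform of a random sign with mean $v$. The functions $\psi$ and $\log\cosh$ are convex conjugates. Given $Y=y$, put $q=\mathbb P[U=1|y]$ and $\bar q=1-q$, and let
$$w=\mathbb E[X|U{=}1,y],\qquad z=\mathbb E[X|U{=}0,y],\qquad v=\mathbb E[X'|U{=}0,y].$$
By assumption, $\mathbb E[X'|U{=}1,y]=0$.

Set $\beta=2-1/t$ if $t>1/2$, and $\beta=0$ otherwise. Put $\gamma=2-\beta$. We bound the minimum by the average of its two terms with weights $\beta/2$ and $\gamma/2$. It then suffices to prove, for each $y$,
$$\beta\psi(qw+\bar qz)+\gamma\psi(\bar qv)\le D(q\|\sigma)+\tfrac\beta2q\psi(w)+\bar q\psi(z)+\bar q\psi(v),\tag{11}$$
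because the average of (11) over $y$ is the required inequality.

For real $\theta,\phi$, conjugacy gives
$$\begin{aligned}
&\beta\theta(qw+\bar qz)+\gamma\phi\bar qv-\tfrac\beta2q\psi(w)-\bar q\psi(z)-\bar q\psi(v)-D(q\|\sigma)\\
&\quad\le q\,\tfrac\beta2\log\cosh2\theta+\bar q\log(\cosh\beta\theta\,\cosh\gamma\phi)-D(q\|\sigma)\\
&\quad\le\log\big[\sigma(\cosh2\theta)^{\beta/2}+t\cosh\beta\theta\,\cosh\gamma\phi\big].
\end{aligned}$$
Thus (11) follows by maximizing over $\theta$ and $\phi$, once we show that
$$\sigma(\cosh2\theta)^{\beta/2}+t\cosh\beta\theta\,\cosh\gamma\phi\le(\cosh\theta)^\beta(\cosh\phi)^\gamma .\tag{12}$$

If $t\le1/2$, the left side of (12) is $\sigma+t\cosh2\phi$. This is at most $(1+\cosh2\phi)/2=\cosh^2\phi$, as required.

If $t>1/2$, then $t=1/\gamma$ and $\sigma=(1-\beta)/\gamma$. With $u=\tanh\theta$, inequality (12) becomes
$$(1-\beta)A_1+A_2\cosh\gamma\phi\le\gamma(\cosh\phi)^\gamma,\tag{13}$$
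where
$$A_1=(1+u^2)^{\beta/2},\qquad A_2=\tfrac12\big[(1+u)^\beta+(1-u)^\beta\big].$$
Concavity gives $A_1\le1+\beta u^2/2$. The binomial coefficients $\binom\beta{2i}$ are nonpositive for $i\ge1$, so $A_2\le1-\beta(1-\beta)u^2/2$. Hence $(1-\beta)A_1+A_2\le\gamma$ and $A_2\le1$. The left side of (13) is therefore at most $\gamma+\cosh\gamma\phi-1$.

It remains to show that
$$\cosh\gamma\phi-1\le\gamma\big[(\cosh\phi)^\gamma-1\big].$$
Both sides are even and vanish at zero. For $\phi\ge0$ and $h=\tanh\phi$, the inequality between their derivatives is equivalent to
$$\tfrac12\big[(1+h)^\gamma-(1-h)^\gamma\big]\le\gamma h .$$
The left side here vanishes at $h=0$. Its derivative is $\frac\gamma2[(1+h)^{\gamma-1}+(1-h)^{\gamma-1}]$, which is at most $\gamma$ by concavity, since $0\le\gamma-1\le1$. ∎

### C. The universal codes

*Proof of Theorem 1.* Choose a time uniformly from $\{1,\dots,n\}$. Let $T$ be its block and $Y$ the output at that time. We claim that
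$$I(T;Y)+N+N'-e-e'\ge\min\{S_1(c),S_1(c')\}-o(1).\tag{14}$$

Every block has input composition $Q$, so convexity of mutual information in the channel gives $N\ge I$ and $N'\ge I'$. This proves (14) when $e=e'=0$.

Otherwise, since (14) is symmetric in the two candidates, we may assume $e>0=e'$. Let $U$ indicate the event $T\in\Sigma$. Let $X,X'$ be the symbols of $\boldsymbol x(c),\boldsymbol x(c')$ at the chosen time. Both are uniform in every block.

Given $U=1$, the law of $(X',Y)$ is within $O(\delta)$ of the product of its marginals. Replacing it by that product changes $I(X';Y)$ by $o(1)$ and leaves the other terms of Lemma 1 unchanged. By (10) and convexity,
$$\sigma I(X;Y|U{=}1)=e+o(1),$$
$$tI(X;Y|U{=}0)\le N-e+o(1),\qquad tI(X';Y|U{=}0)\le N'.$$
Also $I(U;Y)\le I(T;Y)$. Lemma 1 now gives (14).

Return to the true candidate $c$, for which $S_1(c)\le S_1(c')$. Put
$$\Delta\triangleq I(T;Y)+N-I\ge0 .$$
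Then (14) reads
$$\Delta+N'-e'\ge I-o(1).\tag{15}$$

Let $\bar V$ be the average of the $V_b$ over $b\ne j$. The average of $D(V_b\|W|Q)$ over these blocks equals $D(\bar V\|W|Q)$ plus the conditional mutual information between the block index and the output, given the input. By the chain rule, this last term is $\Delta+o(1)$, since omitting one block changes each entropy by $o(1)$. For the same reason, $I(Q,\bar V)=I+o(1)$.

Using (9), (15) and $\Delta\ge0$, we obtain
$$\begin{aligned}
\mathcal E&\ge(1-\tfrac1k)D(\bar V\|W|Q)+[\Delta+N'-e'-r]^+-o(1)\\
&\ge(1-\tfrac1k)D(\bar V\|W|Q)+[I(Q,\bar V)-r]^+-o(1)\\
&\ge E_{\mathrm r}(r,Q)-o(1).
\end{aligned}$$
Together with Section V-A, this proves the theorem. ∎

*Proof of Corollary 1.* Haroutunian's bound [7] limits the exponent of a fixed-length feedback code of rate $r$ to
$$\min_{V:\,C(V)\le r}\ \max_xD\big(V(\cdot|x)\|W(\cdot|x)\big),$$
where $C(V)$ is the capacity of $V$. The bound applies to the special bits, because the ordinary bits can be fixed at their most favorable value.

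By convexity, the minimum of $D(V\|W|Q)$ subject to $I(Q,V)\le r$ is attained by a channel $V$ with the symmetry of $W$. This channel has $C(V)=I(Q,V)$, and its two row divergences are equal. The bound is therefore at most $E_{\mathrm{sp}}(r)$. Theorem 1 attains this value for $R_{\mathrm{cr}}<r<C$, and $I(Q,W)=C$. ∎

*Proof of Theorem 2.* Let $\rho$ be admissible in (4). An error now requires $N'\ge N$, so (9) gives
$$\mathcal E\ge\frac1k\sum_{b\ne j}\big[D(V_b\|W|Q)+\rho I(Q,V_b)\big]-\rho r-\rho e'.\tag{16}$$
Each summand is at least $E_0(\rho)$. If $e'=0$, it follows that $\mathcal E\ge E_0(\rho)-\rho r-o(1)$.

If $e'>0$, then (10) gives $e'\le\sigma H(Q)+o(1)$. In each block of $\Sigma$, the true candidate uses $\boldsymbol a$, and all rows of $V_b$ are within $\delta$ of a common distribution. By (2), compactness and lower semicontinuity of divergence, the corresponding summand is at least $E_0(\rho)+\rho H(Q)-o(1)$. These blocks compensate for the term $-\rho e'$ in (16). Again $\mathcal E\ge E_0(\rho)-\rho r-o(1)$. ∎

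*Proof of Corollary 2.* If $I(Q,W)>0$, two rows of $W$ differ, so $\widehat{\mathcal J}_Q>0$. Hence all $\rho$ up to some $\rho_0\in(0,1]$ are admissible. Since $E_0(\rho)/\rho\to I(Q,W)$ as $\rho\downarrow0$, the bound is positive for $r<I(Q,W)$.

For positive $W$, let $V$ have rows $(1-\epsilon)W(\cdot|x)+\epsilon\,QW$. Then $D(V\|W|Q)=O(\epsilon^2)$ and $I(Q,V)\le(1-\epsilon)I(Q,W)$. Thus
$$r_0\triangleq E_0(\rho_0)/\rho_0<I(Q,W).$$
For $r>r_0$, concavity of $E_0$ makes $E_0(\rho)-\rho r$ negative for all $\rho\ge\rho_0$. The constraint in (4) is then inactive. ∎

### D. A single special bit

The next lemma says that adaptivity does not improve a binary test with unequal priors. Results of this kind are due to Berlekamp [6] and Hayashi [14]. We prove the form that we need.

**Lemma 2.** *Let $W$ be positive. Let $P_0,P_1$ be laws on $\mathcal Y^\nu$, $\nu\le n$, whose one-step conditional distributions are mixtures of rows of $W$. For each constant $K$, uniformly over such laws and over $|L|\le Kn$,*
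$$\sum_{\boldsymbol y}\min\{P_0(\boldsymbol y),e^{-L}P_1(\boldsymbol y)\}\ge e^{-G(L,\nu)-o(n)}.$$

*Proof.* We construct a law $\Lambda$ on $\mathcal Y^\nu$ one symbol at a time. Given $y^i$, put
$$\varphi_i(s)=(1-s)\log\frac{\Lambda(y^i)}{P_0(y^i)}+s\Big(L+\log\frac{\Lambda(y^i)}{P_1(y^i)}\Big)+(\nu-i)\mu(s).$$
Let $\eta=n^{-1/2}$ and $\mathcal S=\{0,1/n,\dots,1\}$. Define
$$F_i=\eta^{-1}\log\sum_{s\in\mathcal S}e^{\eta\varphi_i(s)} .$$
Let $\pi$ be the distribution on $\mathcal S$ proportional to $e^{\eta\varphi_i}$, and let $\bar s$ be its mean. If $p_0,p_1$ are the next-symbol laws under $P_0,P_1$, take the next-symbol law under $\Lambda$ to be $p_0^{1-\bar s}p_1^{\bar s}/Z$, where $Z$ normalizes.

The sum $Z$ is jointly concave in $(p_0,p_1)$, so $-\log Z\le\mu(\bar s)$. For every value of the next symbol,
$$\mathbb E_\pi[\varphi_{i+1}-\varphi_i]=-\log Z-\mathbb E_\pi\mu .$$
The increments $\varphi_{i+1}-\varphi_i$ are bounded because $W$ is positive. Hoeffding's lemma therefore gives
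$$F_{i+1}-F_i\le\mu(\bar s)-\mathbb E_\pi\mu+O(\eta)=\frac{\varphi_i(\bar s)-\mathbb E_\pi\varphi_i}{\nu-i}+O(\eta).$$

The function $\varphi_i$ is $O(n)$-Lipschitz, and $\max_{\mathcal S}\varphi_i-\mathbb E_\pi\varphi_i\le\eta^{-1}\log|\mathcal S|$. The numerator above is thus at most $O(\eta^{-1}\log n)$. Summing over $i$, we obtain, for every $\boldsymbol y$,
$$\max\{\varphi_\nu(0),\varphi_\nu(1)\}\le F_\nu\le F_0+O(\sqrt n\log^2n)\le G(L,\nu)+o(n).$$
Equivalently, $\Lambda(\boldsymbol y)\le e^{G(L,\nu)+o(n)}\min\{P_0(\boldsymbol y),e^{-L}P_1(\boldsymbol y)\}$. Summing over $\boldsymbol y$ proves the lemma. ∎

*Proof of Theorem 3.* The function $G$ is positively homogeneous. It is also nondecreasing and 1-Lipschitz in its first argument.

We first prove the converse. Let $P_0,P_1$ be the output laws given the two values of the special bit, and put
$$L_i=\log\frac{P_0(Y^i)}{P_1(Y^i)} .$$
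Since $W$ is positive, $|L_i|\le Kn$ for a constant $K$. The bit error probability is at least $\frac12\sum_{\boldsymbol y}\min\{P_0(\boldsymbol y),P_1(\boldsymbol y)\}$. Conditioning on $Y^i$ and applying Lemma 2 shows that it is at least
$$\mathbb E_0\big[e^{-G(L_i,\,n-i)-o(n)}\big].$$
Markov's inequality, applied to $L_i+Kn$, gives
$$P_0\big[L_i\le\mathbb E_0L_i+\epsilon n\big]\ge\frac{\epsilon}{2K+\epsilon}.$$
Hence, uniformly in $i$,
$$-\tfrac1n\log\mathbb P[\text{bit error}]\le G\big(\tfrac1n\mathbb E_0L_i,\ 1-\tfrac in\big)+\epsilon+o(1).\tag{17}$$

Let $\Pi_i$ be the conditional law of $X_i$ given $Y^{i-1}$ and bit value 0. Put $\varrho_i=\mathbb E_0I(\Pi_i,W)$. Fano's inequality gives $\frac1n\sum_i\varrho_i\ge R-o(1)$.

The next-symbol law under $P_1$ is a mixture of rows of $W$. By convexity of divergence, (5) and concavity of $\mathcal J$,
$$\mathbb E_0[L_i-L_{i-1}]\le\mathbb E_0\max_xD\big(\Pi_iW\|W(\cdot|x)\big)\le\mathbb E_0\,\mathcal J\big(I(\Pi_i,W)\big)\le\mathcal J(\varrho_i).$$
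Regard $(\varrho_i)$ as a step function on $[0,1]$. Increase it by $o(1)$ in $L^1$ so that its integral is at least $R$. Since $\mathcal J$ is uniformly continuous, this changes the integrals in (6) by $o(1)$. Minimizing (17) over $i$ and letting $\epsilon\downarrow0$ proves the converse.

For achievability, fix $\varrho$ and a small $\epsilon>0$. Use $k$ blocks of length $\ell=n/k$, and let $\varrho_b$ be the average of $\varrho$ over block $b$. Block 1 carries the special bit by repetition. The resulting tentative bit is correct with probability tending to one.

Each block $b\ge2$ uses a code with three properties: its rate is at least $\varrho_b-\epsilon$, its ordinary error probability vanishes, and it has a special message that is missed with probability at most $e^{-\ell(\mathcal J(\varrho_b)-\epsilon)}$. To obtain it, use a code of composition $P_u$ on a fraction $\pi_u$ of the block, as in (5), and let the special codeword repeat $x_u$ there. Declare the special message unless each part has output type close to $P_uW$.

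The sender transmits ordinary data if the tentative bit is correct, and the special message otherwise. Suppose that the special message is first declared in block $f$. Put
$$L=\ell\sum_{1<b<f}\big(\mathcal J(\varrho_b)-\epsilon\big),\qquad\nu=n-f\ell ,$$
and choose $s,x,x'$ attaining $G(L,\nu)$. In the remaining $\nu$ channel uses, the sender repeats $x$ if the tentative bit is correct and $x'$ otherwise. The receiver keeps the tentative bit exactly when the likelihood ratio of $x$ to $x'$ is at least $e^{-L}$.

By the Chernoff bound, a correct tentative bit is reversed with probability at most $e^{-sL-\nu\mu(s)}$. A wrong tentative bit survives until block $f$ with probability at most $e^{-L}$. It is then kept with probability at most $e^{(1-s)L-\nu\mu(s)}$. Both kinds of error thus have probability at most $e^{-G(L,\nu)}$.

If the special message is never declared, the receiver keeps the tentative bit. The same bound then holds with $\nu=0$ and with $L$ summed over all blocks after the first.

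By concavity,
$$\frac Ln\ge\int_0^{1-\nu/n}\mathcal J(\varrho(u))\,du-\epsilon-O(1/k).$$
Sum the error bounds over $f$, and let $k\to\infty$ and $\epsilon\downarrow0$ slowly. The total rate is then $R$, and the exponent is at least the minimum in (6). A diagonal choice of $\varrho$ attains the supremum. ∎

*Proof of Corollary 3.* At $R=C$, we must have $\varrho=C$ almost everywhere. Replacing $\mu$ by $\hat\mu$ does not change $G$. The minimax theorem therefore gives
$$E_{\mathrm b}(C)=\min_\tau\max_s\{s\tau\mathcal J^\star+(1-\tau)\hat\mu(s)\}=\max_s\min\{s\mathcal J^\star,\hat\mu(s)\}.$$
The choice $s=1/2$ shows that this value is positive. It is smaller than $\mathcal J^\star$ because $\hat\mu(1)=0$.

Taking $\tau=0$ in (6) gives $E_{\mathrm b}(R)\le\mu(s^\star)$. If $s^\star\mathcal J(R)\ge\mu(s^\star)$, the choices $\varrho\equiv R$ and $s=s^\star$ attain this bound for every $\tau$.

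Finally, let $x,x'$ attain $\mu(s^\star)$. The function $-\log\sum_yW(y|x)^{1-s}W(y|x')^s$ is strictly concave and vanishes at $s=0$, where its slope is $D(W(\cdot|x)\|W(\cdot|x'))$. Hence
$$\mu(s^\star)/s^\star<D\big(W(\cdot|x)\|W(\cdot|x')\big)\le\mathcal J(0).$$
Continuity of $\mathcal J$ completes the proof. ∎
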